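# Reswitching in Mixed-Autonomy Ride-Sharing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the model of Wei, Pedarsani and Coogan, in which a profit-maximizing platform serves riders with human-driven vehicles (HVs) and autonomous vehicles (AVs). For star-to-complete networks, they found that the optimal deployment passes from AV-only, possibly through a mixed regime, to HV-only as the relative cost $k$ of AVs increases. We show how far this ordering extends. We keep their normalization of unit rider masses and willingness to pay uniform on $[0,1]$. We fix any rational driver retention probability $\beta$ and any rational per-period driver cost of at most $1/2$. On every network, AV-only deployment is optimal for $k\le 1/(2-\beta)$ and suboptimal for $k>1$. Between these values, AV-only and mixed deployments can be prescribed on any two disjoint compact sets of costs. As AVs become cheaper, the platform may dismiss all its drivers and then hire drivers again, and the worst-case number of such returns with at most $n$ locations is $2^{\Theta(n)}$. It is also NP-hard to tell whether the cost up to which full automation is always optimal lies near $1/(2-\beta)$ or near $1$. These results hold under each of the three priority assignments. They concern exact optimality, and we show that few of the returns can carry a substantial profit gain.

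## I. Introduction

A ride-sharing platform that can use both AVs and drivers must decide how cheap AVs have to be before it stops recruiting drivers. It is natural to expect a threshold: once full automation is optimal, it should stay optimal when AVs become cheaper still.

Wei, Pedarsani and Coogan [1], following the preliminary work [2], added AVs to the spatial pricing model of Bimpikis, Candogan and Saban [3]. Theorem 5 of [1] confirms the threshold picture for star-to-complete networks and gives the thresholds in closed form. For general networks, Proposition 1 of [1] states that HVs alone are optimal when $k>1$, but no ordering of the regimes below $1$ is given. Later work by Gao, Wu, Dimakis and Courcoubetis [4] treats mixed fleets on general networks in a different model with fixed fares.

In this paper, we show that the threshold for full automation does not extend to general networks, even under the assumptions on riders made in [1, Theorem 5]. Let $k_*=1/(2-\beta)$. For fixed rational driver parameters with per-period cost at most $1/2$, our main findings are as follows.

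1. For any two disjoint compact subsets of $(k_*,1)$, there is a network on which AV-only deployment is optimal on the first set and every optimal deployment is mixed on the second. The interval $(k_*,1)$ cannot be replaced by a larger open interval.
2. The set of costs at which drivers are needed can have $2^{\Omega(n)}$ connected components, and it never has more than $2^{O(n)}$.
3. Let $k_{\rm AV}$ be the infimum of this set. Then $k_*\le k_{\rm AV}\le1$ on every network. For every small fixed $\varepsilon>0$, it is NP-hard to distinguish $k_{\rm AV}\le k_*+\varepsilon$ from $k_{\rm AV}\ge1-\varepsilon$.

Thus, unless P = NP, the closed forms of [1] have no efficiently computable counterpart for general networks, even an approximate one. The networks in the last two findings use exponentially small routing fractions, written in binary.

The return of an abandoned technique is called *reswitching* in capital theory, where the parameter is the interest rate [5]. The closest mathematical results are the exponentially long solution paths of parametric quadratic programs found by Gärtner, Jaggi and Maria [6] and by Mairal and Yu [7], and the theorem of Disser and Skutella [8] that it is NP-hard to decide whether a parametric flow ever uses a given arc. Those constructions do not apply here. We may choose only a stochastic demand matrix, the priority assignments make the problem nonconvex, and we must switch the entire driver fleet on and off.

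We borrow two devices. One is the use of geometrically decreasing weights to make a symmetric system act as a feedforward circuit, as in Xie and Seung [9]. The other is the iterated tent map, as used by Telgarsky [10]. To our knowledge, reswitching has not previously been shown in the model of [1].

Section II states the model, and Section III gives two tests for whether drivers are needed. Section IV constructs networks that evaluate a given circuit. Section V derives the main results, Section VI gives an explicit example, and Section VII concludes.

## II. Problem Formulation

### A. Model Definition

*Riders.* There are $n\ge2$ equidistant locations. A mass $\theta_i>0$ of potential riders appears at location $i$ in each period, and a fraction $\alpha_{ij}$ of them wish to go to $j$. The matrix $A=(\alpha_{ij})$ is row-stochastic, has zero diagonal, and defines a strongly connected graph. A *unit network* has $\theta_i=1$ for all $i$.

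*Vehicles.* A driver stays for another period with probability $\beta\in(0,1)$ and costs $\omega>0$ over a lifetime. The per-period cost of a driver is thus $w=(1-\beta)\omega$. An AV never leaves and costs $s=kw$ per period. We write
$$\tau=\frac1{1-\beta},\qquad k_*=\frac1{2-\beta}=\frac{\tau}{1+\tau}.$$

The following assumption holds throughout.

**Assumption 1.** Willingness to pay is uniform on $[0,1]$. The parameters $\beta$ and $\omega$ are fixed rationals with $w\le1/2$.

*Platform.* Setting the price at $i$ so that demand is $d_i\le\theta_i$ yields revenue $R_i(d_i)=d_i(1-d_i/\theta_i)$. Let $x_i,z_i$ be the masses of HVs and AVs at $i$, and let $h_i,a_i$ be the rides they serve. With driver entry $\delta_i$ and empty movements $y_{ij},r_{ij}$, the equilibrium equations of [1] are
$$x_i=\beta\Big[(A^Th)_i+\sum_jy_{ji}\Big]+\delta_i,\qquad \sum_jy_{ij}=x_i-h_i,$$
$$z_i=(A^Ta)_i+\sum_jr_{ji},\qquad \sum_jr_{ij}=z_i-a_i.$$

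Empty movements are allowed for all pairs $i,j$. Moreover,
$$\mathbf 1^T(z-A^Ta)=\mathbf 1^T(z-a),\qquad \mathbf 1^T(x-\beta A^Th)-\beta\mathbf 1^T(x-h)=(1-\beta)\mathbf 1^Tx.$$
Hence nonnegative $\delta,y,r$ exist if and only if, coordinatewise,
$$x\ge\max\{h,\beta A^Th\},\qquad z\ge\max\{a,A^Ta\}.\tag{1}$$
In that case $\omega\sum_i\delta_i=w\sum_ix_i$.

A *deployment* is a nonnegative tuple $(h,a,x,z)$ satisfying (1) and $h+a\le\theta$. Its profit is
$$\sum_iR_i(h_i+a_i)-w\sum_ix_i-s\sum_iz_i.\tag{2}$$
It is *AV-only* if $x=0$, *HV-only* if $z=0$, and *mixed* otherwise.

### B. Priority Assignments

Each assignment of [1] imposes one more condition at every location:

- *HV priority:* $(x_i-h_i)a_i=0$.
- *AV priority:* $(z_i-a_i)h_i=0$.
- *Weighted priority:* $h_iz_i=a_ix_i$.

Maximizing (2) under these conditions gives the reformulated profit-maximization problems of [1, Lemmas 1, 2 and 7], which we take as the model. We also allow *unrestricted* assignment, with no extra condition.

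Every theorem below holds for each of the four assignments, and each network we construct works for all four at once. We use neither the convex reformulations of [1] nor any equivalence between the assignments.

### C. The Driver Set

Let $\Phi(k)$ be the optimal profit under the chosen assignment. Let $\Phi_{\rm AV}(k)$ be the optimal profit among AV-only deployments, which satisfy every assignment. Both functions are maxima of nonincreasing affine functions of $k$. They are therefore convex, nonincreasing and continuous for $k>0$.

**Definition 1.** The *driver set* is the open set $D=\{k>0:\Phi(k)>\Phi_{\rm AV}(k)\}$. The *full automation threshold* is $k_{\rm AV}=\inf D$.

Thus $k\in D$ if and only if every optimal deployment uses drivers.

**Proposition 1.** *On every network, the following hold.*

1. *$(1,\infty)\subseteq D\subseteq(k_*,\infty)$, so $k_*\le k_{\rm AV}\le1$.*
2. *An HV-only deployment that is optimal at $k$ is optimal at every larger cost.*
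3. *If $k\in D$ and some $k'>k$ is not in $D$, then every optimal deployment at $k$ is mixed.*

*Proof.* 1) Replace any deployment by the AV-only deployment
$$\big(0,\ a+h,\ 0,\ z+x+(1-\beta)A^Th\big).$$
Revenue is unchanged, and cost increases by at most $(k(2-\beta)-1)w\sum_ix_i$. This is nonpositive for $k\le k_*$.

For $k>1$, an AV-only deployment with $z\ne0$ is strictly worse than $(a,0,z,0)$. The empty deployment is also suboptimal. Indeed, since $w<1$, taking $h=x$ to be a small multiple of the stationary distribution of $A$ gives positive profit.

2) The profit of an HV-only deployment does not depend on $k$, and $\Phi$ is nonincreasing.

3) If an HV-only deployment were optimal at $k$, part 2 would give $\Phi(k)=\Phi(k')=\Phi_{\rm AV}(k')\le\Phi_{\rm AV}(k)$. This contradicts $k\in D$. ∎

## III. Optimality Conditions for AV-Only Deployment

In this section $k<1$, so $\lambda:=1/s-1>1$. For $u\in[0,1]^n$, define
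$$q_i=\lambda-u_i+(Au)_i,\qquad \mu_i=1-sq_i=s\big(1+u_i-(Au)_i\big),$$
$$\Delta_i=\theta_iq_i-\sum_j\alpha_{ji}\theta_jq_j.$$
Note that $q_i>0$ and $\mu_i\ge0$.

**Definition 2.** The vector $u$ is a *potential* at cost $k$ if, for all $i$,
$$\Delta_i>0\ \Rightarrow\ u_i=1,\qquad\Delta_i<0\ \Rightarrow\ u_i=0.\tag{3}$$

The gradient of $\frac12\sum_i\theta_iq_i^2$ with respect to $u$ is $-\Delta$. Thus (3) is the optimality condition for minimizing this function over $[0,1]^n$, and a potential always exists.

Write $[y]=\min\{1,\max\{0,y\}\}$. We will use the following observation: if $\Delta_i$ is a positive multiple of $y-u_i$, then (3) at $i$ says exactly that $u_i=[y]$.

The next lemma shows that $\mu_i$ is the marginal revenue at the best AV-only deployment, and that $\Delta_i<0$ marks the locations with idle AVs.

**Lemma 1.** *Let $u$ be a potential, and put $a_i^*=s\theta_iq_i/2$ and $z^*=\max\{a^*,A^Ta^*\}$. Then $(0,a^*,0,z^*)$ attains $\Phi_{\rm AV}(k)=\sum_i(a_i^*)^2/\theta_i$. Moreover, every deployment has profit at most*
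$$\Phi_{\rm AV}(k)+\mu^Th-w\sum_ix_i.\tag{4}$$

*Proof.* We have $0<a_i^*\le\theta_i/2$ and $R_i'(a_i^*)=\mu_i$. For any deployment,
$$\mu^Ta=s\sum_i\big(u_ia_i+(1-u_i)(A^Ta)_i\big)\le s\sum_iz_i.$$
Equality holds for $(a^*,z^*)$, by (3) and the identity $a^*-A^Ta^*=s\Delta/2$. Concavity gives
$$R_i(d)\le R_i(a_i^*)+\mu_i(d-a_i^*)=(a_i^*)^2/\theta_i+\mu_id,$$
with equality at $d=a_i^*$. Substituting both bounds into (2) proves the lemma. ∎

**Lemma 2.** *Let $u$ be a potential at cost $k$. The following tests are valid under each assignment.*

1. *If some $U\in[-w,0]^n$ satisfies $U\ge\mu-w\mathbf 1+\beta AU$, then $k\notin D$.*
2. *Let $(X_t)$ be the Markov chain with matrix $A$ started at a location $e$, and let $T=\inf\{t\ge0:\Delta_{X_t}<0\}$. If $\mathbb E\sum_{t<T}\beta^t\mu_{X_t}>\omega$, then $k\in D$.*

*Proof.* 1) By (1), every deployment satisfies
$$(\mu-w\mathbf 1)^Th\le\sum_i(-U_i)\big(\beta(A^Th)_i-h_i\big)\le\sum_i(-U_i)(x_i-h_i)\le w\sum_i(x_i-h_i).$$
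Hence $\mu^Th\le w\sum_ix_i$, and (4) applies.

2) We add a few drivers to the deployment of Lemma 1. Define the fraction $\sigma_i$ of drivers at $i$ who receive a ride as follows:

- Under HV priority or unrestricted assignment, $\sigma_i=1$.
- Under AV priority, $\sigma_i=1$ if $z_i^*=a_i^*$, and $\sigma_i=0$ otherwise.
- Under weighted priority, $\sigma_i=a_i^*/z_i^*$.

In all cases $\sigma_i=1$ when $\Delta_i\ge0$. Let $\mathbf 1_e$ be the unit vector at $e$, and put
$$\tilde A=\operatorname{diag}(\sigma)A+I-\operatorname{diag}(\sigma),\qquad x=\sum_{t\ge0}(\beta\tilde A^T)^t\mathbf 1_e,\qquad h_i=\sigma_ix_i.$$
The matrix $\tilde A$ is stochastic, so $\sum_ix_i=\tau$. Also $x=\mathbf 1_e+\beta(A^Th+x-h)\ge\beta A^Th$.

For small $c>0$, the tuple $(ch,a^*,cx,z^*)$ is therefore a deployment, and it satisfies the chosen assignment. The derivative of its profit at $c=0$ is $\mu^Th-\omega$. The chains with matrices $A$ and $\tilde A$ have the same law up to time $T$. Since $\mu\ge0$,
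$$\mu^Th\ge\mathbb E\sum_{t<T}\beta^t\mu_{X_t}>\omega.\qquad∎$$

It is convenient to describe a unit network by classes of identical locations. A *template* is a strongly connected stochastic matrix $A$ on at least two classes, together with positive integer masses $\theta_i$. Its diagonal entries may be positive. Definition 2 and the hypotheses of the two tests apply to templates unchanged.

**Lemma 3.** *Every template has an associated unit network with $2\sum_i\theta_i$ locations. Whenever the template satisfies the hypothesis of one of the tests in Lemma 2, so does this network.*

*Proof.* Replace class $i$ by $2\theta_i$ locations of mass one. A rider in class $i$ chooses class $j$ with probability $\alpha_{ij}$, and then a uniformly random location of that class other than the rider's origin. The resulting matrix has zero diagonal and is strongly connected.

Extend $u$ and $U$ to be constant on classes. The values of $Au$, $AU$, $q$ and $\mu$ are unchanged. By symmetry, the imbalance at each location of class $i$ is $\Delta_i/\theta_i$. Finally, the class of $X_t$ is a Markov chain with the template's matrix. ∎

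## IV. Networks That Evaluate Circuits

We now build networks whose driver set is controlled by the output of a circuit. The input of the circuit is the normalized cost
$$\hat k=1+\tau-\frac\tau k=g-\omega\lambda,\qquad g:=1+\tau(1-w)\ge\frac32.$$
It increases from $0$ to $1$ as $k$ increases from $k_*$ to $1$.

**Definition 3.** A *circuit* with $m$ gates consists of rationals $W_{jl}$ for $2\le j\le m$ and $0\le l<j$. Its *weight* is the least integer $H\ge2$ with $\sum_l|W_{jl}|\le H$ for all $j$. A *$\gamma$-evaluation* at $\hat k$ is a vector $v$ such that
$$v_1=[\hat k+e_1],\qquad v_j=\Big[W_{j0}+\sum_{1\le l<j}W_{jl}v_l+e_j\Big]\quad(j\ge2)$$
for some errors $|e_j|\le\gamma$. Its *output* is $v_m$.

Our networks directly implement only gates with nonpositive weights and a large constant term. The next lemma puts any circuit in this form.

**Lemma 4.** *From a circuit with $m$ gates and weight $H$, one can compute in polynomial time a system of at most $2m$ equations*
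$$v_j=\Big[g_j-f_j\lambda-\sum_{l<j}V_{jl}v_l+e_j\Big]\tag{5}$$
*and a rational $K\ge1$ with $K=O(H)$, such that*
$$V_{jl}\ge0,\qquad0\le f_j\le K,\qquad\tfrac12+\sum_lV_{jl}\le g_j\le K.\tag{6}$$
*For $k\in[k_*,1]$, a fixed subset of the coordinates of any solution with $|e_j|\le\gamma':=\gamma/(6H)$ is a $\gamma$-evaluation of the circuit at $\hat k$. Its output is the last coordinate of the solution.*

*Proof.* The first gate already has the required form, with $g_1=g$ and $f_1=\omega$.

After each gate $l<m$, insert a gate $\bar v_l=[1-v_l]$. Its value is within $\gamma'$ of $1-v_l$. Replace each term $W_{jl}v_l$ having $W_{jl}>0$ by $W_{jl}(1-\bar v_l)$. Every gate except the first now has argument $b-\sum_lV_lv_l$, with $V_l\ge0$ and $|b|+\sum_lV_l\le2H$.

To each such argument add
$$(4H+1)(g-\omega\lambda-v_1).$$
This term has absolute value at most $(4H+1)\gamma'$. Since $(4H+1)(g-1)\ge2H+\frac12$, condition (6) holds with $K=2H+(4H+1)(g+\omega)$. The total error in an original gate is at most $(5H+2)\gamma'\le\gamma$. ∎

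**Theorem 1.** *Under Assumption 1, fix a rational $\varepsilon\in(0,(1-k_*)/3]$. Given a circuit with $m$ gates and weight $H$, and a rational $\gamma\in(0,1)$, one can compute in polynomial time a unit network with $O(m\log(H/\gamma))$ locations and the following property. There is a $\gamma$-evaluation $v(k)$ at $\hat k$, continuous in $k\in[k_*,1-\varepsilon]$, such that on this interval and under each assignment:*

1. *If the output of $v(k)$ is at most $1/4$, then $k\notin D$.*
2. *If the output is at least $3/4$ and $k\ge k_*+\varepsilon$, then $k\in D$.*

*The implied constants depend only on $\beta$, $\omega$ and $\varepsilon$.*

The network contains an entry class $E$ followed by a long corridor. We tune the traffic into the corridor so that a driver recruited at $E$ almost exactly breaks even over the whole range of costs. A very small flow controlled by the circuit then decides whether the driver is profitable.

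*Proof.* Apply Lemma 4. From now on, $m$ denotes the number of equations in (5).

**Step 1: We choose the parameters.** Put
$$M=1+\lceil12g/\varepsilon\rceil,\qquad M'=\lceil M+6\omega\rceil^2,\qquad\rho=\frac{\varepsilon\gamma'}{8K},\qquad\eta=\frac{w\rho^{2m+1}}{M'}.$$
Let $L$ be the least integer with $L\ge\max\{M,2\tau/\varepsilon\}$ and $\tau\beta^L\le\eta/4$. Put $\kappa=1-\beta\tau/L$, so that $1-\varepsilon/2\le\kappa\le1$.

For $J\in[M-1,\,M-1+6\omega]$, define
$$Q=1+\frac ML+\frac{J^2}{M'}\in[1,3],\qquad\Lambda=M-1-J+\frac{\omega Q}\kappa.$$
The quadratic $\Lambda$ is positive at the left endpoint and nonpositive at the right endpoint. Bisection finds a rational $J$ in this interval with $|\Lambda|\le w\eta/16$ in $O(\log(1/\eta))$ steps. Fix this $J$ and put
$$\nu=\frac J{M'},\qquad\pi=\frac{gQ/\kappa-1}J+\frac\eta2,\qquad\zeta=\frac{\varepsilon\pi\rho^m}{m+2}.$$

Since $\varepsilon<1/6$, we have $J\ge100$. We also have $J\eta\le M'\eta\le\varepsilon/2$. Furthermore,
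$$J\nu+\tfrac12\le Q-\tfrac12\le gQ/\kappa-1\le6g.$$
These bounds and $J\ge12g/\varepsilon$ give
$$\nu+\eta\le\pi\le\varepsilon.\tag{7}$$

For $1\le j\le m$, put
$$C_{jj}=\rho^j,\qquad C_{jl}=2V_{jl}\rho^j\quad(l<j),\qquad\ell_j=\sum_{i\ge j}C_{ij}-2f_j\rho^{2j}.$$
Summing a geometric series and using (6) gives
$$|\ell_j/\rho^j-1|\le4K\rho\le\tfrac12.\tag{8}$$

**Step 2: We define the template.** The table lists the fractions sent to other classes. The remainder of each row is placed on the diagonal.

| Class | Mass | Fractions sent to other classes |
|---|---|---|
| Gate $G_j$, $1\le j\le m$ | $1$ | $\ell_j$ to $S$ |
| Feeder $P_j$, $1\le j\le m$ | $1$ | $C_{jl}$ to $G_l$ for $l\le j$; $\ 2g_j\rho^j-\sum_lC_{jl}$ to $S$ |
| Feeder $P_0$ | $M'$ | $\nu$ to $B_1$; $\ \eta$ to $G_m$; $\ \pi-\nu-\eta$ to $S$ |
| Entry $E$ | $1$ | $1$ to $B_1$ |
| Corridor $B_i$, $1\le i\le L$ | $M$ | $1$ to $B_{i+1}$, where $B_{L+1}=S$ |
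| Sink $S$ | $1$ | $\zeta$ to each of $E,P_0,\dots,P_m$ |

By (6)–(8), this is a stochastic matrix, and each gate or feeder sends a fraction of at most $\varepsilon$ to other classes. Every class lies on a cycle through $S$, so the template is strongly connected.

Lemma 3 gives a unit network with $2(2m+2+M'+ML)$ locations. Here $M$ and $M'$ are constants and $L=O(m\log(H/\gamma))$. All entries are rationals computable in polynomial time.

**Step 3: We find a potential.** Let $k\in[k_*,1-\varepsilon]$. Set $u=1$ on $E,P_0,\dots,P_m$ and $u_S=0$. Choose the other coordinates in $[0,1]$ to minimize $\sum_i\theta_iq_i^2$.

By strong connectivity, the kernel of $I-A$ consists of the constant vectors. The objective is therefore strictly convex in the free coordinates. Its minimizer is unique, is continuous in $k$, and satisfies (3) at those coordinates.

It remains to check (3) at the fixed coordinates. Note that $\Delta_i$ is the flow of $\theta q$ from $i$ to other classes minus the flow into $i$ from other classes. For all $i,j$,
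$$\frac{q_i}{q_j}\ge\frac{\lambda-1}{\lambda+1}=1-2s\ge\varepsilon.$$
Each of $E,P_0,\dots,P_m$ sends out at least $\pi\rho^m\varepsilon q_S$ and receives only $\zeta q_S$, so $\Delta\ge0$ there. The sink sends out $(m+2)\zeta q_S\le\varepsilon q_S$ and receives at least $q_{B_L}$, so $\Delta_S\le0$. Hence $u$ is a potential.

**Step 4: We show that the gates solve (5).** Put $v_j=u_{G_j}$. For $1\le j\le m$ we have $q_{G_j}=\lambda-\ell_jv_j$ and $q_{P_j}=\lambda-\chi_j$, where
$$\chi_j=\rho^j\Big(2g_j-v_j-2\sum_{l<j}V_{jl}v_l\Big)\in[0,2K\rho^j].$$
Therefore
$$\Delta_{G_j}=\ell_j(\lambda-\ell_jv_j)-\sum_{i\ge j}C_{ij}(\lambda-\chi_i)-\mathbf 1_{\{j=m\}}M'\eta\,q_{P_0}.$$
By the definition of $\ell_j$,
$$\frac{\Delta_{G_j}}{2\rho^{2j}}=g_j-f_j\lambda-\sum_{l<j}V_{jl}v_l+e_j-v_j,$$
where
$$e_j=\Big(1-\frac{\ell_j^2}{\rho^{2j}}\Big)\frac{v_j}2+\sum_{i>j}\frac{C_{ij}\chi_i}{2\rho^{2j}}-\mathbf 1_{\{j=m\}}\frac{M'\eta\,q_{P_0}}{2\rho^{2m}}.$$

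By (8), the first term has absolute value at most $5K\rho$. The second lies between $0$ and $2K^2\rho^2/(1-\rho^2)\le K\rho$. The third has absolute value at most $\rho$, because $q_{P_0}\le\lambda+1\le2/w$. Thus $|e_j|\le7K\rho\le\gamma'$.

Condition (3) at $G_j$ is now equation (5). Lemma 4 gives the required continuous $\gamma$-evaluation, with output $v_m$.

**Step 5: We compute the potential on the corridor.** Put $\psi=u_{B_1}$. The coordinates $u_{B_2},\dots,u_{B_L}$ enter the objective only through
$$M\sum_{i=1}^L(\lambda-u_{B_i}+u_{B_{i+1}})^2.$$
The $L$ differences $u_{B_i}-u_{B_{i+1}}$ sum to $\psi$, so at the minimum each equals $\psi/L$. Hence $q_{B_i}=\lambda-\psi/L$ for $1\le i\le L$, and $\Delta_{B_i}=0$ for $2\le i\le L$.

At the head of the corridor, the definitions in Step 1 give
$$\begin{aligned}\Delta_{B_1}&=M(\lambda-\psi/L)-(\lambda-1+\psi)-J(\lambda-\pi+\nu\psi+\eta v_m)\\&=Q\big(\hat k/\kappa+\varphi-\psi\big),\end{aligned}$$
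where
$$\varphi=\frac{J\eta(\frac12-v_m)+\Lambda\lambda}Q.$$

We have $|\Lambda\lambda|\le\eta/8$, so $|\varphi|\le J\eta\le\varepsilon/2$. Since $J\ge100$ and $Q\le3$, we have $\varphi\ge\eta$ in case 1 of the theorem and $\varphi\le-\eta$ in case 2.

From $k\le1-\varepsilon$ we get $\hat k\le1-\varepsilon$, and so $0\le\hat k/\kappa\le1-\varepsilon/2$. In case 2 we also have $\hat k=\tau(1/k_*-1/k)\ge\varepsilon$. In both cases, then, $\hat k/\kappa+\varphi\in[0,1]$. Condition (3) gives
$$\psi=\hat k/\kappa+\varphi,\qquad\Delta_{B_1}=0.$$

**Step 6: We apply the two tests.** The marginal revenue at the entry is $\mu_E=s(2-\psi)$. On the corridor it has the common value $\mu_B=s(1+\psi/L)$. Every class $i\ne E$ has $u_i-(Au)_i\le\varepsilon$, so
$$\mu_i\le s(1+\varepsilon)\le w\qquad(i\ne E).\tag{9}$$
Using $1+\beta\tau=\tau$ and $\omega=s\tau/k$, we obtain
$$\Gamma:=\mu_E+\beta\tau\mu_B-\omega=s(\hat k-\kappa\psi)=-s\kappa\varphi.$$
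In both cases $|\Gamma|\ge w\eta/4\ge\omega\beta^L$.

*Case 1:* Here $\Gamma\le-\omega\beta^L$. Put $c=w-\mu_B\ge0$, and define
$$U_{B_i}=-c\tau(1-\beta^{L+1-i}),\qquad U=0\text{ on all other classes}.$$
Then $U\ge-w$, because $c\tau\le(1-k_*)\tau w\le w$.

The inequality of the first test holds with equality on the corridor. By (9), it holds at the gates, the feeders and the sink. At $E$, its right-hand side is
$$\mu_E-w+\beta U_{B_1}=\Gamma+c\tau\beta^{L+1}\le0.$$
Hence $k\notin D$.

*Case 2:* Here $\Gamma\ge\omega\beta^L$. The chain started at $E$ visits $E,B_1,\dots,B_L$ in order, and $\Delta\ge0$ at all these classes. The expectation in the second test is therefore at least
$$\mu_E+\beta\tau(1-\beta^L)\mu_B\ge\omega+\Gamma-\omega\beta^{L+1}>\omega.$$
Hence $k\in D$. ∎

## V. The Relation between AV Cost and Optimal Deployment

### A. Arbitrary Patterns

**Theorem 2.** *Under Assumption 1, let $\mathcal K_0,\mathcal K_1$ be disjoint compact subsets of $(k_*,1)$. There is a unit network on which, under each assignment, an AV-only deployment is optimal for all $k\in\mathcal K_0$ and every optimal deployment is mixed for all $k\in\mathcal K_1$.*

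*Proof.* Choose $\varepsilon$ as in Theorem 1, small enough that both sets lie in $(k_*+\varepsilon,1-\varepsilon)$. Add the point $1-\varepsilon$ to $\mathcal K_0$.

The images of the two sets under $k\mapsto\hat k$ are a positive distance apart. For large $N$, there is therefore a continuous function $f$ on $[0,1]$ that equals $0$ on the first image and $1$ on the second, takes values in $\{0,1\}$ at the points $i/N$, and is linear between them. It can be written as
$$f(y)=f(0)+\sum_{i=0}^{N-1}\Big(f\big(\tfrac{i+1}N\big)-f\big(\tfrac iN\big)\Big)[Ny-i].$$

This formula defines a circuit. For small $\gamma$, every $\gamma$-evaluation has output within $1/4$ of $f(\hat k)$. Theorem 1 gives $\mathcal K_0\cap D=\emptyset$ and $\mathcal K_1\subseteq D$. Since $1-\varepsilon\notin D$, Proposition 1 shows that the optimal deployments on $\mathcal K_1$ are mixed. ∎

### B. The Number of Returns

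The next lemma gives a short circuit that runs through all binary strings as $k$ varies.

**Lemma 5.** *Fix $\varepsilon$ as in Theorem 1 and let $I=[k_*+\varepsilon,k_*+2\varepsilon]$. There are constants $H$ and $\gamma\le1/50$ with the following property. For every $N$, there is a circuit of weight at most $H$ with $O(N)$ gates, including gates $\xi_1,\dots,\xi_{N+1}$. For every continuous $\gamma$-evaluation of it on $I$, there are disjoint closed intervals $I_b\subseteq I$, $b\in\{0,1\}^N$, such that:*

1. *On $I_b$, we have $\xi_j\le2/5$ if $b_j=0$ and $\xi_j\ge3/5$ if $b_j=1$.*
2. *The output $\xi_{N+1}$ equals $0$ at one endpoint of $I_b$ and $1$ at the other.*

*Proof.* Let $t_1<t_2$ be the values of $\hat k$ at the endpoints of $I$, and put $\gamma=(t_2-t_1)/50$. Use the gates
$$\xi_1=\Big[\frac{3(v_1-t_1)}{t_2-t_1}-1\Big],\qquad\xi_j'=[2\xi_j-1],\qquad\xi_{j+1}=\big[4\xi_j-4\xi_j'-\tfrac12\big].$$
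Say that a gate *sweeps* an interval if it equals $0$ at one endpoint and $1$ at the other. The total error in the argument of $\xi_1$ is at most $4/50$, so $\xi_1$ sweeps $I$.

Including errors, the argument of $\xi_{j+1}$ is within $5\gamma\le1/10$ of $\frac32-4|\xi_j-\frac12|$. Thus $\xi_{j+1}=0$ when $\xi_j\in\{0,1\}$, and $\xi_{j+1}=1$ when $\xi_j\in\{2/5,3/5\}$.

Suppose $\xi_j$ sweeps an interval. Move inward from the endpoint with value $0$ until $\xi_j$ first equals $2/5$. Move inward from the other endpoint until it first equals $3/5$. This gives two disjoint subintervals, on which $\xi_j\le2/5$ and $\xi_j\ge3/5$ respectively, and $\xi_{j+1}$ sweeps both. Induction on $j$ completes the proof. ∎

**Theorem 3.** *Under Assumption 1 and each assignment, the largest number of connected components of $D$ among unit networks with at most $n$ locations is $2^{\Theta(n)}$ as $n\to\infty$. The upper bound holds for arbitrary rider masses.*

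By Proposition 1, every optimal deployment on a bounded component is mixed. The platform thus alternates between AV-only and mixed deployments.

*Proof.* For the lower bound, apply Theorem 1 to the circuit of Lemma 5. The network has $O(N)$ locations. Each of the $2^N$ disjoint intervals $I_b$ has one endpoint in $D$ and one outside it. A component of $D$ contains no such interval, so it meets at most two of them. Hence $D$ has at least $2^{N-1}$ components.

For the upper bound, Lemma 1 shows that $D\cap(0,1)$ is the projection onto $k$ of the set of tuples $(k,u,a^*,h,a,x,z)$ satisfying the following conditions:

- $0<k<1$ and $u\in[0,1]^n$.
- $2a_i^*=\theta_i\big(1-kw(1+u_i-(Au)_i)\big)$ for all $i$.
- $u_i(a^*-A^Ta^*)_i\ge0\ge(1-u_i)(a^*-A^Ta^*)_i$ for all $i$.
- $(h,a,x,z)$ is a deployment satisfying the assignment, with profit greater than $\sum_i(a_i^*)^2/\theta_i$.

These are $O(n)$ polynomial conditions of degree at most two. Replace each inequality $p\ge0$ by $p=y^2$ and each inequality $p>0$ by $py^2=1$, using a new variable $y$ each time. The result is a real algebraic set of degree at most four in $O(n)$ variables.

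By Milnor's theorem [11], the common zero set in $\mathbb R^N$ of polynomials of degree at most $d$ has at most $d(2d-1)^{N-1}$ connected components. Projection cannot increase the number of components. Since $(1,\infty)\subseteq D$, the costs $k\ge1$ add at most one more. ∎

### C. Hardness of Locating the Threshold

**Theorem 4.** *Under Assumption 1, fix an assignment and a rational $\varepsilon_0\in(0,(1-k_*)/2)$. Given a unit network with rational routing fractions written in binary, it is NP-hard to distinguish*
$$k_{\rm AV}\le k_*+\varepsilon_0\qquad\text{from}\qquad k_{\rm AV}\ge1-\varepsilon_0.$$

This gap is best possible, since $k_*\le k_{\rm AV}\le1$ on every network.

*Proof.* We reduce from 3-SAT. Given a formula on $N$ variables, take the circuit of Lemma 5 with $\varepsilon=\varepsilon_0/2$, and append three layers.

- For variable $j$, add a positive literal gate $[20\xi_j-\frac{21}2]$ and a negative literal gate $[\frac{19}2-20\xi_j]$.
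- For each clause, add a gate $[2-3\Sigma]$, where $\Sigma$ is the sum of its literal gates.
- Add an output gate $[2-3\Sigma']$, where $\Sigma'$ is the sum of the clause gates.

The following statements hold exactly in every $\gamma$-evaluation. A positive literal gate equals $1$ if $\xi_j\ge3/5$ and $0$ if $\xi_j\le1/2$. A negative literal gate equals $1$ if $\xi_j\le2/5$ and $0$ if $\xi_j\ge1/2$. A gate in either of the last two layers equals $1$ if all its inputs are $0$, and equals $0$ if some input is $1$.

Construct the network of Theorem 1, which takes polynomial time.

*Case 1: The formula has a satisfying assignment $b$.* On $I_b$, every clause has a literal gate equal to $1$. All clause gates are $0$ there, and the output is $1$. Hence $I_b\subseteq D$ and $k_{\rm AV}\le k_*+2\varepsilon=k_*+\varepsilon_0$.

*Case 2: The formula is unsatisfiable.* Fix any $k\in[k_*,1-\varepsilon]$, and set $b_j=1$ exactly when $\xi_j>1/2$. Some clause is false under $b$. All its literal gates are $0$, so its clause gate is $1$ and the output is $0$. Hence $k\notin D$. With Proposition 1, this gives $k_{\rm AV}\ge1-\varepsilon$. ∎

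The hardness does not come from the nonconvex priority constraints. It holds also under unrestricted assignment, where testing a single value of $k$ only requires solving two convex quadratic programs.

### D. The Size of the Gains

The results above concern exact optimality. The next proposition shows that this is unavoidable in Theorem 3. A similar square-root bound for approximate solution paths appears in [7].

**Proposition 2.** *For any network, any assignment and any $c>0$, at most $\frac12\sqrt{w/c}$ bounded components of $D$ contain a cost with $\Phi(k)-\Phi_{\rm AV}(k)\ge c\sum_i\theta_i$.*

*Proof.* Put $\Theta=\sum_i\theta_i$. In an AV-only deployment we may take $z=\max\{a,A^Ta\}$, whose total mass is at most $2\Theta$. The slopes of $\Phi_{\rm AV}$ therefore lie in $[-2w\Theta,0]$.

Let bounded component $j$ have length $l_j$, and let the slope of $\Phi_{\rm AV}$ increase by $s_j$ inside it. The functions $\Phi$ and $\Phi_{\rm AV}$ agree at its endpoints. By convexity, $\Phi$ lies below their common chord, while $\Phi_{\rm AV}$ lies above its two one-sided tangents at the endpoints. The gain on this component is thus at most $l_js_j/4$.

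We have $\sum_jl_j\le1-k_*<1/2$ and $\sum_js_j\le2w\Theta$. The Cauchy–Schwarz inequality gives
$$\sum_j\sqrt{l_js_j/4}\le\tfrac12\sqrt{w\Theta}.$$
Each component counted in the statement contributes at least $\sqrt{c\Theta}$ to this sum. ∎

## VI. A Closed-Form Example

A single return of drivers needs no very small parameters. Let $\beta=1/2$ and $\omega=1$, so that $w=1/2$ and $k_*=2/3$. Consider the template on four classes $(E,P,B,S)$ with
$$\theta=(1,144,54,1),\qquad A=\begin{bmatrix}0&0&1&0\\0&0&\frac1{12}&\frac{11}{12}\\0&0&\frac89&\frac19\\\frac14&\frac34&0&0\end{bmatrix}.$$
Lemma 3 turns it into a unit network with $400$ locations. Direct substitution gives the following values.

| $k$ | $u$ | $q$ | $\mu$ |
|---|---|---|---|
| $\frac7{10}$ | $(1,1,0,0)$ | $(\frac67,\frac67,\frac{13}7,\frac{20}7)$ | $(\frac7{10},\frac7{10},\frac7{20},0)$ |
| $\frac34$ | $(1,1,\frac12,0)$ | $(\frac76,\frac{17}{24},\frac{29}{18},\frac83)$ | $(\frac9{16},\frac{47}{64},\frac{19}{48},0)$ |

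In both rows, $\Delta_E>0$, $\Delta_P>0$, $\Delta_S<0$ and $\Delta_B=6q_B-q_E-12q_P=0$. Hence both vectors $u$ are potentials.

At $k=7/10$, the expectation in the second test, started at $E$, is
$$\frac7{10}+\frac7{20}\cdot\frac{1/2}{1-4/9}=\frac{203}{200}>\omega.$$
At $k=3/4$, the vector $U=(0,0,-\frac18,-\frac12)$ passes the first test, because
$$\mu-w\mathbf 1+\beta AU=\big(0,\,0,\,-\tfrac3{16},\,-\tfrac12\big)\le U.$$

Under every assignment, then, full automation is optimal at $k=3/4$. At the lower cost $k=7/10$, every optimal deployment is mixed. Full automation is optimal again for $k\le2/3$.

The cause is the platform's pricing. Drivers provide one-way service, as observed in [1], and this is most valuable on rides toward locations with spare vehicles. When AVs become cheaper, the platform lowers prices, and demand from $P$ grows proportionally faster than demand from $B$. Vehicles cease to be scarce at $B$, and a driver becomes the better way to serve a ride from $E$ to $B$.

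## VII. Conclusion

We studied whether the ordering of deployments that Wei, Pedarsani and Coogan found on star-to-complete networks holds in general, assuming uniform willingness to pay and a per-period driver cost of at most $1/2$. An optimal HV-only deployment always stays optimal as AVs become more expensive. Full automation, however, need not stay optimal as they become cheaper. Between $1/(2-\beta)$ and $1$, drivers can return exponentially many times, and the cost at which they leave for good is NP-hard to locate even approximately.

Our worst-case networks use exponentially small routing fractions. It remains open whether the threshold is hard to approximate when all routing fractions have a common denominator of polynomial size.
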